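# Differential inapproximability of routing with capacity or distance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove explicit limits on the differential approximation of vehicle routing problems with metric lengths. Unless **NP** = **ZPP**, no polynomial time algorithm has differential ratio $\frac{37}{38}$ for CONSTRAINED VRP, $\frac{48}{49}$ for WEIGHTED kVRP or MIN METRIC DISTANCE, $\frac{122}{123}$ for 3VRP, $\frac{146}{147}$ for 4VRP, or $\frac{504}{505}$ for kVRP with any $k\ge3$. Assuming only **P** $\ne$ **NP**, we exclude every ratio above $\frac{85}{86}$ for CONSTRAINED VRP. The best earlier bound that we know for this problem is about $0.9981$, and comes from the TSP.

**Keywords:** differential ratio, hardness of approximation, VRP, savings

## 1 Introduction

In a vehicle routing problem, customers are served from a depot by routes of limited load or duration, and the total length is to be minimized. Much of this length may be spent on trips to and from the depot that no solution avoids. The *differential* ratio $\frac{wor-apx}{wor-opt}$ disregards such fixed costs. It locates the value $apx$ of a solution between the worst value $wor$ and the optimal value $opt$.

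Bazgan, Hassin and Monnot [1] gave constant differential ratios for several of these problems. In kVRP a route has at most $k$ customers, and in WEIGHTED kVRP (kWVRP) its customers have total weight at most $k$. In MIN METRIC DISTANCE the length of a route is bounded, and in CONSTRAINED VRP its cost in a second metric is bounded. We ask how close to 1 these ratios can be brought.

The only explicit negative bound in [1] is $\frac{2219}{2220}$, for unlimited capacity and lengths 1 and 2. The journal version [2] also excludes differential approximation schemes for the constrained problems. The bound is derived from the hardness of TSP(1,2), which was later improved by Karpinski and Schmied [7] and by Liu, Spalding-Jamieson and Zheng [8]. The gap in [8, Lemma 3.1] excludes differential ratios above $1-\frac5{2634}\approx0.9981$ for unlimited capacity, and hence for CONSTRAINED VRP, unless **P** = **NP**. The stronger bounds for METRIC TSP [6, 9] concern the ratio $apx/opt$ and do not transfer directly, since the worst tour can be much longer than the best one. For small fixed $k$, the closely related maximum weight $k$-path packing problem is APX-hard (see [13]), but we know of no stated constant.

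We use the constraints on the routes to obtain much larger gaps. All the results below hold for metric lengths.

| Problem | Ratio achieved in [1] | Ratio excluded here | Unless |
|---|---|---|---|
| CONSTRAINED VRP | 1/3 | 37/38 | **NP** = **ZPP** |
| CONSTRAINED VRP | 1/3 | above 85/86 | **P** = **NP** |
| kWVRP | 1/3 | 48/49 | **NP** = **ZPP** |
| MIN METRIC DISTANCE | 1/3 | 48/49 | **NP** = **ZPP** |
| 3VRP | 1/2 | 122/123 | **NP** = **ZPP** |
| 4VRP | 3/5 | 146/147 | **NP** = **ZPP** |
| kVRP, $5\le k\le 11$ | 2/3 | 504/505 | **NP** = **ZPP** |
| kVRP, $k\ge12$, lengths 1 and 2 | 2/3 | 189/190 | **NP** = **ZPP** |

For CONSTRAINED VRP, the distance from 1 grows by a factor of almost 14 under the first assumption, and by a factor of 6 under the second. We do not determine the exact thresholds.

Our reductions start from linear equations modulo 2 and rest on two observations. First, routes with two customers test parity, since the available vertices of a clique can be paired exactly when their number is even. One long route can represent a variable, since it either serves all the occurrences of that variable or leaves them all available. A constraint on the routes prevents the two kinds from being mixed. This needs at most $3.5$ customers per equation on average.

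Second, although a long route can be cut cheaply at any one place, many cuts are needed to satisfy the equations when the occurrences are visited in random order. Linking the occurrences of a variable in a cycle is classical (Tovey [11]). To preserve a gap, the cycle is usually reinforced by an amplifier, as in Berman and Karpinski [3] and Karpinski, Lampis and Schmied [6]. Our randomized reductions keep the bare cycle and take one union bound over the whole instance, in the spirit of Trevisan's randomized degree reduction [12].

Section 2 gives the definitions, and Section 3 proves the result on random cycles. Section 4 treats CONSTRAINED VRP, kWVRP and MIN METRIC DISTANCE. Section 5 treats kVRP.

## 2 Terminology

A minimization problem is *$\delta$ differential approximable* if a deterministic polynomial time algorithm always finds a solution of value at most $\delta\, opt+(1-\delta)\,wor$.

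A *complete valued graph* has a depot 0, customers $1,\dots,n$, and symmetric lengths $d_{i,j}\ge0$. A *route* is a cycle through the depot, possibly with a single customer. A *solution* is a set of routes that visits every customer exactly once. Each of the following problems asks for a solution of minimum total length.

**kVRP**
*Input:* A complete valued graph.
*Constraint:* Every route has at most $k$ customers.

**kWVRP**
*Input:* A complete valued graph and nonnegative rational customer weights.
*Constraint:* Every route has weight at most $k$.

**CONSTRAINED VRP**
*Input:* A complete valued graph, a metric $\ell$, and a number $\lambda\ge2\max_i\ell_{0,i}$.
*Constraint:* Every route has $\ell$-cost at most $\lambda$.

The prefix METRIC means that $d$ satisfies the triangle inequality, and the suffix (1,2) means that all lengths are 1 or 2. MIN METRIC DISTANCE is the case $\ell=d$ of CONSTRAINED VRP. In all these problems, cutting a feasible route between two customers gives two feasible routes.

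Following Clarke and Wright [4], we call $s_{i,j}=d_{0,i}+d_{0,j}-d_{i,j}$ the *savings* of an edge between two customers. The value of a solution is $2\sum_i d_{0,i}$ minus the total savings of its edges.

We describe an instance by a graph $H$ on the customers, with a positive number $s_{i,j}$ on each edge, and we put $s_{i,j}=0$ for the other pairs. We choose numbers $a_i\ge\max s$, by default equal to $\max s$, and set
$$d_{0,i}=a_i,\qquad d_{i,j}=a_i+a_j-s_{i,j}.\tag{1}$$
A *packing* is a partition of the customers into paths of $H$, possibly single vertices, each of which forms a feasible route with the depot.

**Lemma 1.** *The lengths (1) are metric. A $\delta$ differential approximate solution yields a packing with at least $\delta$ times the maximum savings of a packing.*

*Proof.* The triangle inequalities follow from $s_{i,j}\ge0$, $s_{i,j}\le2a_j$ and $s_{i,j}+s_{j,h}\le2a_j$. Cutting a solution at the non-edges of $H$ gives a packing with the same savings. Hence $wor=2\sum a_i$, and $wor-opt$ is the maximum savings of a packing. ∎

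Non-metric lengths would not give stronger bounds:

**Proposition 1.** *If the metric case of kVRP, kWVRP or CONSTRAINED VRP is $\delta$ differential approximable, then so is the general case.*

*Proof.* Given any $d$, let $H$ consist of the edges with positive savings. Let $S$ be the maximum savings of a packing, and put $B=2\sum d_{0,i}$. Then $opt=B-S$ and $wor\ge B$. By Lemma 1 we can find a packing with savings at least $\delta S$. Its value under $d$ is at most $B-\delta S=\delta\,opt+(1-\delta)B$. ∎

To bound savings, we give each customer a *price*. The *deficit* of a path or of a packing is the total price of its vertices minus its savings.

We use the following theorem of Håstad [5], in multiplicative notation.

**Theorem 1 ([5]).** *Fix $0<\eta<\frac14$. Consider systems of equations $xyz=b$, where $x,y,z$ are distinct variables with values $\pm1$ and $b=\pm1$. It is **NP**-hard to distinguish* positive *systems, where some assignment violates at most a fraction $\eta$ of the equations, from* negative *systems, where every assignment satisfies at most a fraction $\frac12+\eta$.*

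## 3 Linear equations on rings

A *ring system* consists of *positions*, arranged in disjoint cyclic sequences called *rings*, and of equations $\prod_{p\in e}Y_p=b_e$. The sets $e$ partition the positions, and the positions of one equation lie on different rings. A *labeling* $Y$ gives each position a value $\pm1$. A *break* is a pair of consecutive positions with different values. We write $br(Y)$ for the number of breaks and $viol(Y)$ for the number of violated equations.

Let $\Phi$ be a system as in Theorem 1, with $m$ equations. Asymptotic notation refers to $m\to\infty$. Negating all the variables changes every right-hand side, so we may assume that at most half of the right-hand sides are $-1$. We build a random ring system $R(\Phi)$ in two steps.

1. For each equation $xyz=b$ and each of the four triples $(\sigma_1,\sigma_2,\sigma_3)\in\{\pm1\}^3$ with product $b$, take $m$ copies of the equation. Give their three occurrences the *signs* $\sigma_1,\sigma_2,\sigma_3$. (This balancing step is used in [6].) There are now $M=4m^2$ equations. Each variable $x$ has $n_x\ge4m$ occurrences, half of each sign.
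2. For each $x$, take a ring of $n_x$ positions whose signs $\sigma_p$ alternate. For each sign, assign the occurrences of $x$ with that sign to the positions with that sign by a uniformly random bijection. All these bijections are independent.

The system $R(\Phi)$ has $3M$ positions and $o(M)$ rings. At most $M/2$ of its equations have right-hand side $-1$.

Call a position $p$ *active* if $\sigma_pY_p=-1$. Then:

- an equation is satisfied if and only if it has an even number of active positions;
- two consecutive positions form a break if and only if both are active or both are inactive.

We also divide each ring into *blocks* of two consecutive positions. A *block labeling* is a labeling that is constant on every block.

For a labeling $Y$, let $\mu_x$ and $\theta_x$ be the averages of $Y_p$ and of $\sigma_pY_p$ over the ring of $x$. These numbers, like $br(Y)$, do not depend on the random bijections.

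**Lemma 2.** *Let $\Phi$ be negative and $0\le u<1$. With the convention $0^0=1$, every fixed labeling $Y$ satisfies*
$$\mathbb E\,u^{viol(Y)}\le\Big(\frac{1+u}2\Big)^M\exp\Big(2\eta M+\frac13\sum_xn_x|\theta_x|^3+o(M)\Big),$$
*where the term $o(M)$ does not depend on $Y$.*

*Proof.* The $n_x/2$ occurrences of $x$ with sign $\sigma$ receive a uniformly random arrangement of a fixed list of values, whose average is $\mu_x+\sigma\theta_x$. Suppose instead that all occurrences receive independent values with these means. Conditioned on each group of occurrences having the correct number of values $+1$, this is the original distribution.

For each group the correct number is a mode of a binomial distribution, so it has probability at least $1/(n_x+1)$. Since $n_x\ge4m$ and $\sum n_x=3M$, we have $\prod_x(n_x+1)^2=e^{o(M)}$. It therefore suffices to prove the bound for independent values.

Distinct equations are now independent. For an equation $e$ on $x,y,z$, the product of its three values $\sigma_pY_p$ has mean
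$$q_e=(\sigma_1\mu_x+\theta_x)(\sigma_2\mu_y+\theta_y)(\sigma_3\mu_z+\theta_z).$$
Put $r=\frac{1-u}{1+u}\in(0,1]$. The equation contributes the factor $\frac{1+u}2(1+rq_e)\le\frac{1+u}2\exp(rq_e)$ to the expectation.

The average of $q_e$ over the four triples of signs is $b\mu_x\mu_y\mu_z+\theta_x\theta_y\theta_z$. Summed over the $M$ equations, the first term is multilinear in $\mu$. Its maximum is attained when every $\mu_x$ is $\pm1$, and is at most $2\eta M$ because $\Phi$ is negative. The second term is at most $\frac13(|\theta_x|^3+|\theta_y|^3+|\theta_z|^3)$. Thus
$$\sum_eq_e\le2\eta M+\frac13\sum_xn_x|\theta_x|^3.$$
The right side is nonnegative, so it also bounds $r\sum_e q_e$. ∎

**Theorem 2.** *Let $0<\eta\le10^{-5}$. If $\Phi$ is positive, then for every outcome of $R(\Phi)$:*

*(a) some labeling has no break, violates at most $\eta M$ equations, and leaves at most $M/4$ equations without an active position.*

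*If $\Phi$ is negative, then with probability $1-o(1)$:*

*(b) every labeling with $viol(Y)=0$ has $br(Y)>0.1843M$;*

*(c) every block labeling has $br(Y)+viol(Y)>0.198M$.*

*Proof.* (a) Label each ring with the value of its variable in an optimal assignment. An equation has no active position only if its signs equal the values of its variables. This holds for at most one of the four triples of signs.

(b) Suppose that the ring of $x$ has $j$ breaks. Since the signs alternate, summing over this ring gives
$$\sum_p\sigma_pY_p=\frac12\sum_p\sigma_p(Y_p-Y_{p+1}),$$
and so $|\theta_x|\le j/n_x$.

At most $2\binom{n_x}j$ labelings of the ring have $j$ breaks. Also $\binom{n_x}j\le e^{n_xh(j/n_x)}$, where $h(c)=-c\ln c-(1-c)\ln(1-c)$. The sum of $15^{-j}\exp(n_x|\theta_x|^3/3)$ over all labelings of the ring is therefore at most $2(n_x+1)\exp(n_x\max f)$, where
$$f(c)=h(c)-c\ln15+\frac{c^3}3,\qquad 0\le c\le1.$$
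We have
$$f(\tfrac1{16})=\ln\tfrac{16}{15}+\tfrac1{12288},\qquad f'(\tfrac1{16})=\tfrac1{256},\qquad f''(c)=2c-\tfrac1{c(1-c)}\le-2.$$
Hence $\max f\le f(\frac1{16})+\frac14f'(\frac1{16})^2<\ln\frac{16}{15}+10^{-4}$.

By Lemma 2 with $u=0$, the probability that (b) fails is at most
$$\sum_Y15^{\,0.1843M-br(Y)}\Pr[viol(Y)=0]\le e^{(A+2\eta+o(1))M},$$
where
$$A=0.1843\ln15+3\ln\tfrac{16}{15}+0.0003-\ln2<0.49910+0.19362+0.0003-0.69314<-10^{-4}.$$
This probability tends to 0.

(c) A block labeling has $\theta_x=0$ for all $x$, and it can have breaks at only $3M/2$ places. The sum of $12^{-br(Y)}$ over block labelings is thus at most $e^{o(M)}(13/12)^{3M/2}$. By Lemma 2 with $u=\frac1{12}$, the probability that (c) fails is at most
$$\sum_Y12^{\,0.198M-br(Y)}\,\mathbb E\,12^{-viol(Y)}\le e^{(A'+2\eta+o(1))M},$$
where the sum is over block labelings and
$$A'=0.198\ln12+\tfrac52\ln\tfrac{13}{12}-\ln2<0.49202+0.20011-0.69314<-10^{-3}.$$
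This probability also tends to 0. ∎

We apply Theorem 2 through the following lemma.

**Lemma 3.** *Suppose that from $R(\Phi)$ we can compute in polynomial time an instance (1) of a routing problem and a number $W\ge M$ with two properties. If (a) holds, some packing has savings at least $W-C\eta M-o(M)$. If (b) and (c) hold, every packing has savings at most $\alpha W$. Here $C$ and $\alpha$ are constants independent of $\eta$. Then, unless **NP** = **ZPP**, the problem is not $\delta$ differential approximable for any $\delta>\alpha$.*

*Proof.* Choose $\eta\le10^{-5}$ with $\delta(1-C\eta)>\alpha$. Small systems can be solved directly, so let $m$ be large. Run the approximation algorithm, and accept $\Phi$ if the savings found exceed $\alpha W$. By Lemma 1, a positive system is always accepted. A negative system is accepted with probability $o(1)$. Hence **NP** $\subseteq$ **coRP**, which implies **NP** = **ZPP**. ∎

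## 4 CONSTRAINED VRP

### 4.1 METRIC CONSTRAINED VRP

Take any ring system. The customers are its positions, together with one *extra* customer for each equation with $b_e=-1$. Let $n$ be the number of customers. The graph $H$ has two kinds of edges:

- a *ring edge* with savings 1 joins any two consecutive positions;
- *clique edges* with savings 2 join all pairs of customers of an equation, including its extra customer.

Set $\ell_{i,j}=1$ if $i$ and $j$ lie on the same ring. Set $\ell_{i,j}=n$ for all other pairs, including those that contain the depot. This is a metric. Let $\lambda=3n$.

A route along a path of ring edges costs less than $3n$. A route along a single clique edge costs exactly $3n$, so no customer can be added to it. The paths allowed in a packing are therefore the arcs of the rings (including single positions), the single clique edges, and the single extra customers.

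Give every customer price 1. A clique edge has deficit 0, and every other allowed path has deficit 1.

**Lemma 4.** *(i) If there are $\nu$ rings and $Y$ has no break, then some packing has deficit at most $\nu+viol(Y)$.*

*(ii) If some packing has deficit $D$, then some labeling satisfies all the equations and has at most $2D$ breaks.*

*Proof.* (i) Cover each ring labeled $+1$ by one path. The remaining customers of an equation are its positions labeled $-1$ and its extra customer, if it has one. Their number is even exactly when the equation is satisfied. Pair them by clique edges. One customer stays alone in each violated equation.

(ii) Suppose that the packing has $D_1$ arcs and $D_2$ single extra customers, so that $D=D_1+D_2$. Label a position $+1$ if it lies on an arc and $-1$ if it lies on a clique edge. Each arc causes at most two breaks, one at each end.

Clique edges cover an even number of customers of each equation. An equation can thus be violated only if it has an extra customer and that customer is alone. Change the label of one position in each violated equation. The equations are disjoint, so all of them are now satisfied, and at most $2D_2$ breaks have been added. ∎

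**Theorem 3.** *Unless **NP** = **ZPP**,* METRIC CONSTRAINED VRP *is not $\frac{37}{38}$ differential approximable, even if $\ell$ takes only two values on the edges.*

*Proof.* Apply the construction to $R(\Phi)$, with $W=n\le3.5M$. If (a) holds, Lemma 4(i) gives savings at least $n-\eta M-o(M)$. If (b) holds, Lemma 4(ii) shows that every packing has deficit at least $0.1843M/2\ge0.1843\,n/7$. Since $0.1843/7>1/38$, Lemma 3 gives the result. ∎

The same construction gives a deterministic reduction when it is applied to known amplified systems.

**Theorem 4.** *Unless **P** = **NP**,* METRIC CONSTRAINED VRP *is not $\delta$ differential approximable for any $\delta>\frac{85}{86}$.*

*Proof.* Theorem 3 of [6] and its proof give the following, for every small $\eta>0$. Consider ring systems with $21N$ positions, at most $\eta N$ rings, $9N$ equations $Y_pY_q=1$, and $N$ equations on three positions. It is **NP**-hard to distinguish these two cases:

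- some labeling has $br(Y)=0$ and $viol(Y)\le\eta N$;
- every labeling has $br(Y)+viol(Y)\ge(\frac12-\eta)N$.

Two adjustments lead to this form. In [6] each original variable has two rings, joined by equations $Y_pY_q=-1$; we negate the labels of the second ring. The bound on the number of rings is obtained by first repeating each original equation a constant number of times.

Negating all labels changes only the equations on three positions, so we may assume that at most $N/2$ right-hand sides are $-1$. Then $21N\le n\le21.5N$. By Lemma 4, the minimum deficit is at most $2\eta N$ in the first case and at least $(\frac14-\frac\eta2)N$ in the second. Since $4\cdot21.5=86$, Lemma 1 gives the result for small enough $\eta$. ∎

### 4.2 kWVRP and MIN METRIC DISTANCE

Customer weights cannot allow a long arc while forbidding all extensions of a clique edge. We therefore replace each ring by a chain of short routes.

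The graph $H_1$ has a vertex for every position of $R(\Phi)$, and a *link* vertex for every pair of consecutive positions. Each link is joined to its two positions by edges with savings 2. The three positions of each equation form a triangle, whose edges have savings 4. Positions have price 2 and links have price 1, so the total price is $9M$.

A path of $H_1$ is *admissible* if it is a triangle edge or a subpath of a path link–position–link.

**Lemma 5.** *If (a) holds, some partition of $H_1$ into admissible paths has deficit at most $2\eta M$. If (b) holds, every such partition has deficit at least $0.1843M$.*

*Proof.* Under the labeling of (a), active and inactive positions alternate. Join each inactive position to its two links, which covers all the links. In each equation, pair the active positions as far as possible. All these paths have deficit 0, and one position stays alone in each violated equation.

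Conversely, take a partition into admissible paths. Define a labeling by making a position active exactly when it lies on a triangle edge of the partition. All the equations are satisfied.

Consider a break. If both its positions are active, their link is alone and has deficit 1; charge the break to this link. If both are inactive, at least one of them is not joined to their link; charge the break to that position. An inactive position joined to $j$ links is charged at most $2-j$ times, and its path has deficit $(2+j)-2j=2-j$. The total deficit is thus at least the number of breaks, and (b) applies. ∎

**Theorem 5.** *Unless **NP** = **ZPP**, neither* METRIC kWVRP *nor* MIN METRIC DISTANCE *is $\frac{48}{49}$ differential approximable. For kWVRP this holds for every $k>0$, with weights $k/4$ and $k/2$ only.*

*Proof.* Put $w_i=2$ for positions and $w_i=1$ for links. A path of $H_1$ has weight at most 4 if and only if it is admissible. For kWVRP, multiply these weights by $k/4$.

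For MIN METRIC DISTANCE, take $a_i=6w_i$ in (1) and $\lambda=48$. Since $s_{i,j}\le w_i+w_j$, a route of weight $w$ has savings at most $2w$. Its length lies between $10w$ and $12w$, so it is feasible if and only if $w\le4$.

In both problems the packings are exactly the partitions into admissible paths. Apply Lemmas 5 and 3 with $W=9M$, noting that $0.1843/9>1/49$. ∎

## 5 kVRP

### 5.1 METRIC kVRP with small capacity

We simulate a weighted customer by a path of customers. For $k=4$ and $k\ge6$ we do this in $H_1$. For $k=3$ and $k=5$ we use a second graph $H_2$.

The vertices of $H_2$ are the positions, the links, one *hub* for each equation, and $M/4$ *spare* vertices. Its edges are as follows:

- each link is joined to its two positions, with savings 3;
- each hub is joined to the three positions of its equation, with savings 7;
- each hub is joined to every spare vertex, with savings 6.

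The prices are 1 for links, 4 for positions, 6 for hubs and 0 for spare vertices. They sum to $21M$. The *admissible* paths of $H_2$ are the single vertices, the hub–spare edges, and the paths with at most three vertices and no spare vertex.

**Lemma 6.** *If (a) holds, some partition of $H_2$ into admissible paths has deficit at most $18\eta M$. If (b) holds, every such partition has deficit at least $0.1843M$.*

*Proof.* Under the labeling of (a), join each inactive position to its two links. If an equation has exactly two active positions, join them through its hub. If it has none, join its hub to a spare vertex; by (a), there are enough of these. All these paths have deficit 0. A violated equation leaves its hub and at most three positions alone, with deficit at most 18.

Conversely, given a partition, make a position active exactly when it lies on a path position–hub–position. All the equations are satisfied. Charge each break to a path as follows.

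- If both its positions are active, charge their link, which is alone.
- If both are inactive and joined to their link, charge the path formed by these three vertices.
- Otherwise both are inactive, and we charge the path of one that is not joined to the link.

The following table lists the admissible paths that can be charged. All the others have deficit 0.

| Path | Deficit | Maximum charge |
|---|---|---|
| link | 1 | 1 |
| position | 4 | 2 |
| link–position | 2 | 1 |
| position–hub | 3 | 2 |
| link–position–hub | 1 | 1 |
| position–link–position | 3 | 3 |
| hub (never charged) | 6 | 0 |

The total deficit is thus at least the number of breaks, and (b) applies. ∎

**Theorem 6.** *Let $T_3=22.5$ and $T_5=54$. Let $T_k=9k-9$ for even $k\ge4$, and $T_k=9k-6$ for odd $k\ge7$. For every fixed $k\ge3$, unless **NP** = **ZPP**,* METRIC kVRP *is not $\delta$ differential approximable for any $\delta>1-0.1843/T_k$. In particular, this excludes $\frac{122}{123}$ for $k=3$, $\frac{146}{147}$ for $k=4$, and $\frac{504}{505}$ for $5\le k\le11$.*

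*Proof.* Choose a graph and a *size* for each type of vertex as follows.

| Capacity | Graph | Position | Link | Hub | Spare |
|---|---|---|---|---|---|
| $k\ge4$ even | $H_1$ | $k/2$ | 1 | – | – |
| $k\ge7$ odd | $H_1$ | $(k-1)/2$ | 2 | – | – |
| $k=3,5$ | $H_2$ | $(k-1)/2$ | 1 | 1 | $(k+1)/2$ |

Orient the rings. Replace each vertex $v$ of size $z\ge2$ by a path $v_1,\dots,v_z$, and call its edges *heavy*. Call the original edges *ordinary*. If $v$ is a position or a link, attach its forward edge along the chain to $v_z$. Attach all other ordinary edges of $v$ to $v_1$.

Each heavy edge of $v$ gets savings $\rho_v$, the sum of the largest savings of an ordinary edge at $v_1$ and the savings of the ordinary edge at $v_z$, if there is one. In $H_1$, this is 6 for positions and 4 for links. In $H_2$, it is 10 for positions and 6 for spare vertices. Adding the savings of all heavy edges to the total price, $9M$ or $21M$, gives $W=T_kM$.

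Every path used in the first parts of Lemmas 5 and 6 expands to a path with at most $k$ customers. So if (a) holds, some packing has savings at least $W-18\eta M$.

Next we show that some optimal packing contains all the heavy edges. Suppose that a heavy edge of $v$ is missing. Delete the ordinary edge at $v_z$, if it is used. If $v_1$ uses exactly one ordinary edge, delete it. If $v_1$ uses two, delete the one that leads to the longer side of its path. The remaining side has at most $(k-1)/2$ customers and contains none of $v_2,\dots,v_z$.

Now insert all the missing heavy edges of $v$. Since $z\le(k+1)/2$, the result is a packing. We deleted savings at most $\rho_v$, inserted savings at least $\rho_v$, and deleted no heavy edge. Repeating this step proves the claim.

Contract the heavy edges of such a packing. We obtain a partition of $H_1$ or $H_2$ into paths of total size at most $k$, and we check that these paths are admissible.

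- In $H_1$, two positions and any third vertex have total size greater than $k$.
- In $H_2$, a spare vertex is an end of its path, because all its ordinary edges meet $v_1$. A spare vertex, a hub, and another neighbor of that hub have total size at least $k+1$. A path without spare vertices alternates between positions and other vertices, so four of its consecutive vertices would have total size $k+1$.

If (b) holds, Lemmas 5 and 6 therefore bound the savings by $W-0.1843M$. Lemma 3 completes the proof. ∎

### 5.2 kVRP(1,2) with large capacity

The bound of Theorem 6 weakens as $k$ grows. To obtain a uniform bound, we build instances whose good solutions use only short routes, and whose gap holds for routes of any length. The eight-vertex gadget below is the parity graph used for TSP(1,2) in [7], which goes back to Papadimitriou and Yannakakis [10].

**Theorem 7.** *Unless **NP** = **ZPP**, kVRP(1,2) is not $\frac{189}{190}$ differential approximable for any $k\ge12$, including $k=n$.*

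*Proof.* All edges of $H$ will have savings 1, so the lengths (1) are 1 and 2.

For each block of $R(\Phi)$, take the cycle
$$(u^+,u^0,u^-,z,v^+,v^0,v^-,z')$$
with the chord $zz'$. Call $u^+,u^-,v^+,v^-$ its *corners*. For each sign $\sigma$, this gadget has a Hamiltonian path from $u^\sigma$ to $v^\sigma$:
$$u^+u^0u^-zz'v^-v^0v^+\qquad\text{and}\qquad u^-u^0u^+z'zv^+v^0v^-.$$

The gadgets are connected by *checks* of two kinds.

- For a block $B$ and the next block $B'$ on its ring, take a new vertex adjacent to $u^+$ of $B$ and to $u^-$ of $B'$.
- For an equation, take a triangle of new vertices, one for each of its positions $p$. Join the vertex for $p$ to the corner $v^{\sigma_p}$ of the block containing $p$.

Each new vertex also receives a pendant neighbor, which belongs to the same check. Every corner has exactly one *external* edge, leading to a check.

Given a block labeling, *select* the corners $u^\sigma,v^\sigma$ of each block labeled $\sigma$. Say that a check *fails* if it is adjacent to an even number of selected corners. The failed checks correspond exactly to the breaks and the violated equations.

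The *target* of a vertex is 1 if it is pendant and 2 otherwise. The targets sum to
$$\tfrac{3M}2\cdot16+\tfrac{3M}2\cdot3+9M=37.5M.$$
In a packing, the *shortfall* of a vertex set is the sum of its targets minus the sum of its degrees. It is nonnegative. A packing with total shortfall $D$ has savings $W-D/2$, where $W=18.75M$.

Suppose that (a) holds. Use all pendant edges, and in each gadget use the Hamiltonian path between its selected corners. In each check that does not fail, use the external edges of the selected corners. If this leaves two triangle vertices without an external edge, join them. Every resulting component is a path with at most 12 vertices. Each failed check causes shortfall at most 5, so $D\le5\eta M$.

Now take any partition of $H$ into paths. For one gadget, let $O$ be the set of corners whose external edge is used, and let $D_0$ be the shortfall of the gadget. We claim that some sign $\sigma$ satisfies
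$$|O\,\triangle\,\{u^\sigma,v^\sigma\}|\le D_0.\tag{2}$$
The two possible left sides sum to 4. Both have the parity of $|O|$, which is also the parity of $D_0$. This proves (2) when $D_0\ge1$.

If $D_0=0$, all the edges at $u^0$ and $v^0$ are used. The chord is also used, since otherwise the whole eight-vertex cycle would be. So $z$ is joined to exactly one of $u^-,v^+$, and $z'$ to exactly one of $u^+,v^-$. The choices $(u^-,u^+)$ and $(v^+,v^-)$ close a cycle. The other two choices give $O=\{u^+,v^+\}$ and $O=\{u^-,v^-\}$. This proves the claim.

Label each block with a sign satisfying (2), and consider a failed check. If an even number of its external edges is used, the check has shortfall at least 1, because its targets have an odd sum. Otherwise, one of its adjacent corners lies in a symmetric difference in (2). Each corner is adjacent to only one check, so $D\ge br(Y)+viol(Y)$.

If (c) holds, the savings are thus at most $(1-0.198/37.5)W$. Since $0.198/37.5>1/190$, Lemma 3 applies. ∎

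Theorems 6 and 7 together cover all capacities.

**Corollary 1.** *Unless **NP** = **ZPP**,* METRIC kVRP *is not $\frac{504}{505}$ differential approximable for any $k\ge3$.*

## References

1. C. Bazgan, R. Hassin and J. Monnot, "Differential approximation for some routing problems," *Proc. CIAC* (2003).
2. C. Bazgan, R. Hassin and J. Monnot, "Approximation algorithms for some vehicle routing problems," *Discrete Applied Mathematics* **146** (2005) 27-42.
3. P. Berman and M. Karpinski, "On some tighter inapproximability results," *Proc. ICALP* (1999) 200-209.
4. G. Clarke and J. W. Wright, "Scheduling of vehicles from a central depot to a number of delivery points," *Operations Research* **12** (1964) 568-581.
5. J. Håstad, "Some optimal inapproximability results," *Journal of the ACM* **48** (2001) 798-859.
6. M. Karpinski, M. Lampis and R. Schmied, "New inapproximability bounds for TSP," *Journal of Computer and System Sciences* **81** (2015) 1665-1677. Theorem numbers refer to arXiv:1303.6437.
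7. M. Karpinski and R. Schmied, "On approximation lower bounds for TSP with bounded metrics," arXiv:1201.5821 (2012).
8. P. Liu, J. Spalding-Jamieson and D. W. Zheng, "Improved approximation and hardness bounds for β-TSP," arXiv:2611.09421 (2026).
9. A. Nagda, P. Raghavan and A. Thakurta, "Reinforced generation of combinatorial structures: hardness of approximation," arXiv:2509.18057 (2025).
10. C. Papadimitriou and M. Yannakakis, "The traveling salesman problem with distances one and two," *Mathematics of Operations Research* **18** (1993) 1-11.
11. C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Applied Mathematics* **8** (1984) 85-89.
12. L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *Proc. STOC* (2001) 453-461.
13. J. Zhao and M. Xiao, "Approximation algorithms for packing cycles and paths in complete graphs," arXiv:2311.11332 (2023).
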